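# Polyhedral Solution Sets and Error Bounds for Complementarity Problems under the Scaled Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable monotone nonlinear complementarity problems in $\mathbb R^n$ whose operator is continuously differentiable up to the boundary of the orthant and satisfies the scaled Lipschitz condition of Potra and Ye with constant $\kappa$. We prove that the solution set is a polyhedron with at most $n$ facets. On bounded sets there is a Hölder error bound with exponent $1/(2+\kappa\sqrt m)$, where $m$ counts the indices at which no solution is strictly complementary, and with exponent 1 if $m=0$. The exponent is best possible for all $\kappa>2$ and $m\ge1$. For strictly feasible problems, the iterates of the Potra–Ye algorithm converge to the analytic center of the solution set when $m=0$ or the operator is affine. Otherwise they need not converge.

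**Key words:** Complementarity problem, scaled Lipschitz condition, error bound, potential reduction.

**AMS(MOS) classification:** 90C33

## 1 Introduction

This paper examines what the scaled Lipschitz condition says about a complementarity problem itself. The condition was introduced by Zhu [21] for convex programming and extended by Potra and Ye [18] to monotone operators with nonsymmetric Jacobians. It controls the error of one Newton step inside the positive orthant, and with its variants it underlies several complexity results [1, 9, 18]. Solutions, however, usually lie on the boundary, where the condition degenerates. We ask which convex sets can be solution sets of such problems, and how far from them a nearly complementary point can be. We know of no earlier treatment of these questions, but three groups of results are related.

The first group concerns the monotone linear complementarity problem (LCP). Its solution set is a polyhedron [4]. It has a local error bound with exponent $1/2$ (Mangasarian and Shiau [13]), and with exponent 1 if there is a strictly complementary solution (Mangasarian [12]).

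The second group concerns nonlinear problems, where monotonicity alone gives nothing comparable. The solution set can be a ball, and the operator $\exp(-1/x)$ on the half-line has no Hölder error bound. Gilbert, Gonzaga and Karas [7] and Bolte and Pauwels [2] give many other smooth pathologies. Error bounds are known for analytic data, with an unspecified exponent (Luo and Pang [11]), and for polynomial data, with an exponent depending on degree and dimension (Pham and Nguyen [17]). Other positive results assume a composite structure [6] or an invariance property of the Hessian (Monteiro and Zhou [15]).

The third group concerns convergence of interior-point iterates. Tapia, Zhang and Ye [19] and Bonnans and Gonzaga [3] give sufficient conditions for linear problems. Tütüncü [20] shows that in linear programming the continuous trajectories of the method of Kojima, Mizuno and Yoshise [10] converge to the analytic center of the optimal face. For their nonlinear extension of that method, Potra and Ye prove that every limit point is maximal complementary. They do not decide whether there can be several.

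We keep the standing assumption of [18] that the operator is continuously differentiable on all of $\mathbb R^n$, which excludes singular operators such as the gradient of the entropy. In Section 2 we show that the scaled Lipschitz condition then forces the solution set to be a polyhedron. In Section 3 we prove an error bound on bounded sets with exponent $1/(2+\kappa\sqrt m)$, where $\kappa$ is the scaled Lipschitz constant and $m$ is the number of degenerate indices. The exponent improves to 1 when $m=0$. Neither analyticity nor symmetry is assumed, and $\kappa=0$ recovers the exponents of [12, 13]. In Section 4 we prove, for strictly feasible problems, that the Potra–Ye iterates converge if $m=0$ or the operator is affine. Section 5 shows that the exponent is optimal for $\kappa>2$ and $m\ge1$, and that the iterates can then fail to converge.

We write $X$ for the diagonal matrix of a vector $x$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. The positive and negative parts of $x$ are $x_+,x_-\ge0$, and ri means relative interior. The letter $C$ denotes positive constants that may depend on the problem and change from line to line.

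## 2 The solution set under the scaled Lipschitz condition

The problem is to find a point of
$$\mathcal X=\{x\in\mathbb R^n:\ x\ge0,\ F(x)\ge0,\ x^TF(x)=0\}.\tag{2.1}$$
Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, is monotone on $\mathbb R^n_+$, and satisfies the scaled Lipschitz condition: for some nondecreasing $\psi:(0,1)\to[0,\infty)$,
$$\|X(F(x+h)-F(x)-F'(x)h)\|\le\psi(\alpha)\,h^TF'(x)h\tag{2.2}$$
whenever $x>0$ and $\|X^{-1}h\|\le\alpha<1$. We put
$$\kappa=2\lim_{\alpha\downarrow0}\psi(\alpha).$$
In [18] one has $\psi>1$, so $\kappa\ge2$. We allow smaller values so that affine operators have $\kappa=0$.

For $x,y\ge0$ define the nonnegative quantities
$$q_x(h)=h^TF'(x)h,\qquad D(x,y)=(x-y)^T(F(x)-F(y)).$$
If $h_i=0$ whenever $x_i=0$, let $\|h\|_x=(\sum_{x_i>0}h_i^2/x_i^2)^{1/2}$.

We begin with three estimates that remain valid on the boundary. The first adapts an argument familiar from the theory of self-concordance [16].

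**Lemma 2.1** *(i) If $x_t=x+th\ge0$ for all $t$ in an open interval, then for $t_1,t_2$ in that interval*
$$q_{x_{t_2}}(h)\le q_{x_{t_1}}(h)\,\exp\Big(\kappa\,\Big|\int_{t_1}^{t_2}\|h\|_{x_t}\,dt\Big|\Big).\tag{2.3}$$
*(ii) For all $x,y\ge0$,*
$$\|X(F(y)-F(x)-F'(x)(y-x))\|\le\kappa D(x,y).\tag{2.4}$$
*(iii) If $x\ge0$, $\eta>0$, and $\|h\|_x$ is defined, then*
$$\sqrt{q_{x+\eta e}(h)}\le\sqrt{q_x(h)}+\frac{\kappa\eta}2\,\|h\|_x\max_{0\le t\le\eta}\sqrt{q_{x+te}(e)}.\tag{2.5}$$

**Proof.** Let $\varrho$ be a smooth probability density with compact support in the positive orthant, and let $F_\delta(x)=\int F(x+\delta v)\varrho(v)\,dv$. For $v\ge0$ and any vector $w$ we have $\|Xw\|\le\|(X+\delta V)w\|$ and $\|(X+\delta V)^{-1}h\|\le\|X^{-1}h\|$. Hence the smooth operator $F_\delta$ satisfies (2.2) with the same $\psi$. As $\delta\downarrow0$, $F_\delta\to F$ and $F'_\delta\to F'$ uniformly on compact sets. We may therefore assume that $F$ is smooth.

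Replacing $h$ by $th$ in (2.2) and letting $t\to0$ gives
$$\|XF''(x)[h,h]\|\le\kappa\,q_x(h)\qquad\text{for all }h.\tag{2.6}$$
By continuity this holds for all $x\ge0$.

For (i), the function $a(t)=q_{x_t}(h)$ satisfies
$$|a'(t)|=|h^TF''(x_t)[h,h]|\le\kappa\|h\|_{x_t}a(t),$$
and Gronwall's inequality applies.

For (ii), let $h=y-x$. Since $(1-t)x\le x_t$ on $[0,1]$, the left side of (2.4) is at most
$$\int_0^1(1-t)\|XF''(x_t)[h,h]\|\,dt\le\int_0^1\|X_tF''(x_t)[h,h]\|\,dt\le\kappa\int_0^1a(t)\,dt=\kappa D(x,y).$$

For (iii), polarization of (2.6) gives $\|XF''(x)[h,v]\|\le\frac\kappa2(q_x(h)+q_x(v))$. Replacing $(h,v)$ by $(\lambda h,v/\lambda)$ and optimizing over $\lambda$ improves the right side to $\kappa\sqrt{q_x(h)q_x(v)}$. Since $\|h\|_{x+te}\le\|h\|_x$, we obtain
$$\frac d{dt}q_{x+te}(h)=h^TF''(x+te)[h,e]\le\kappa\|h\|_x\sqrt{q_{x+te}(h)\,q_{x+te}(e)}.$$
Now integrate the derivative of $\sqrt{q_{x+te}(h)+\varepsilon}$ and let $\varepsilon\downarrow0$. □

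**Lemma 2.2** *Let $x_t=x+th\ge0$ on an open interval, and suppose that $q_{x_t}(h)=0$ at one of its points. Then for all $t_1,t_2$ in the closure of the interval,*
$$q_{x_{t_1}}(h)=0,\qquad F(x_{t_2})=F(x_{t_1})+(t_2-t_1)F'(x_{t_1})h.$$

**Proof.** By continuity it suffices to treat interior points. By (2.3), $q_{x_t}(h)$ vanishes on the whole interval. By (2.5), $q_{x_t+\eta e}(h)=O(\eta^2)$ uniformly for $t$ between $t_1$ and $t_2$. Integration gives
$$D(x_{t_1}+\eta e,\ x_{t_2}+\eta e)=O(\eta^2).$$
All components of $x_{t_1}+\eta e$ are at least $\eta$, so (2.4) yields
$$F(x_{t_2}+\eta e)-F(x_{t_1}+\eta e)-(t_2-t_1)F'(x_{t_1}+\eta e)h=O(\eta).$$
Let $\eta\downarrow0$. □

The lemma controls even those components $F_i$ for which $x_i$ vanishes along the line, and for this the passage through the interior is essential. For example, the monotone operator $(2(x_1-1)x_2,\ 1-(x_1-1)^2)$ makes both sides of (2.6) vanish when $x_2=h_2=0$, yet it is not affine on that axis.

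When $\mathcal X\ne\emptyset$, let
$$B=\{i:x_i>0\text{ for some }x\in\mathcal X\},\qquad N=\{i:F_i(x)>0\text{ for some }x\in\mathcal X\}.$$
Let $J$ be the set of remaining indices, and let $m=|J|$. Recall that $\mathcal X$ is closed and convex [6].

**Theorem 2.3** *Suppose that $\mathcal X\ne\emptyset$. Take any $x^*\in\operatorname{ri}\mathcal X$, and define*
$$\ell(x)=F(x^*)+F'(x^*)(x-x^*),\qquad \mathcal V=\{h:\ h_{N\cup J}=0,\ (F'(x^*)h)_{B\cup J}=0\}.$$
*Then the affine hull of $\mathcal X$ is $x^*+\mathcal V$, the operator $F$ equals $\ell$ on $(x^*+\mathcal V)\cap\mathbb R^n_+$, and*
$$\mathcal X=\{x\in x^*+\mathcal V:\ x_B\ge0,\ \ell_N(x)\ge0\}.\tag{2.7}$$
*Moreover, $\operatorname{ri}\mathcal X$ consists of the solutions with $x_B>0$ and $F_N(x)>0$.*

**Proof.** For $x,y\in\mathcal X$ we have $0\le D(x,y)=-x^TF(y)-y^TF(x)\le0$. Thus $D(x,y)=0$ and $B\cap N=\emptyset$.

Let $h$ be parallel to the affine hull of $\mathcal X$. Then $x^*+th\in\mathcal X$ for small $|t|$, so $D(x^*+th,x^*)=0$ and $q_{x^*}(h)=0$. By Lemma 2.2, $F=\ell$ at every nonnegative point of this line. Hence $F=\ell$ at every nonnegative point of the affine hull.

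In particular $x_i$ and $F_i(x)$ are nonnegative affine functions on $\mathcal X$. Those that vanish at $x^*$ vanish identically. Therefore $x^*_B>0$, $F_N(x^*)>0$, and the affine hull lies in $x^*+\mathcal V$.

Conversely, let $h\in\mathcal V$. Then $q_{x^*}(h)=0$ and $x^*+th\ge0$ for small $|t|$. Lemma 2.2 gives $F(x^*+th)=\ell(x^*+th)$, so $x^*+th\in\mathcal X$ for small $|t|$. This identifies the affine hull. On it $x_{N\cup J}=0$ and $\ell_{B\cup J}(x)=0$, which gives (2.7). The last assertion follows from (2.7) and the fact that $x^*$ was arbitrary. □

Thus $m=0$ exactly when there is a strictly complementary solution. Also, (2.7) has at most $n$ inequalities. Every affine image of $\mathcal X$ therefore has a linear extended formulation with at most $n$ inequalities. In particular, no number of auxiliary variables allows a disc to be represented as a projection of such a solution set.

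## 3 An error bound

We measure the violation of (2.1) at $x\ge0$ by
$$r(x)=x^TF(x)_++e^TF(x)_-.$$
At feasible points this is the complementarity gap $x^TF(x)$. We use Hoffman's lemma [8]: the distance to the solution set of a consistent linear system is at most a constant times the violation of the system.

**Theorem 3.1** *Suppose that $\mathcal X\ne\emptyset$, and let $p=2+\kappa\sqrt m$. For every bounded set $\mathcal U\subset\mathbb R^n_+$ there is a constant $C$ such that*
$$\operatorname{dist}(x,\mathcal X)\le C\,r(x)^{1/p}\qquad\text{for all }x\in\mathcal U.\tag{3.1}$$
*If $m=0$, the exponent $1/p$ can be replaced by 1.*

**Proof.** Use the notation of Theorem 2.3, and let $d(x)=\operatorname{dist}(x,x^*+\mathcal V)$.

*Step 1: reduction to the affine hull.* Let $x\in\mathcal U$. By Hoffman's lemma there is a nonnegative $x'\in x^*+\mathcal V$ with $\|x-x'\|\le Cd(x)$. As $F$ is Lipschitz on bounded sets,
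$$\ell(x')=F(x')\ge-C(d(x)+r(x))\,e.$$
A second application, to (2.7), gives $\operatorname{dist}(x,\mathcal X)\le C(d(x)+r(x))$. Since $r$ is bounded on $\mathcal U$, it suffices to estimate $d(x)$.

We also record that
$$D(x,x^*)+x^TF(x^*)+(x^*)^TF(x)_+=x^TF(x)+(x^*)^TF(x)_-\le Cr(x).$$
The three terms on the left are nonnegative, so
$$D(x,x^*)+\|x_N\|+\|F_B(x)\|\le Cr(x).\tag{3.2}$$

*Step 2: the case $m=0$.* By (2.4) and (3.2), $\|X^*(F(x)-\ell(x))\|\le Cr(x)$. Hence $\|\ell_B(x)\|\le Cr(x)$. When $m=0$, the set $x^*+\mathcal V$ is defined by $x_N=0$ and $\ell_B(x)=0$. Thus $d(x)\le Cr(x)$.

*Step 3: passage to the relative interior.* In the general case, suppose that there are $x^j\in\mathcal U$ with $d(x^j)>0$ and $r(x^j)/d(x^j)^p\to0$. Then $0<r(x^j)\to0$, and we may assume that $x^j\to\bar x\in\mathcal X$.

Choose $R$ with $\mathcal U\cup\{x^*\}\subset[0,R-1]^n$, and consider the dual gap function
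$$g(x)=\max_{z\in[0,R]^n}F(z)^T(x-z).$$
It is convex and Lipschitz. By monotonicity, $g(x)\le Rr(x)$ for $x\ge0$.

Let $v^j$ be $(x^j+x^*)/2$ with its components in $N$ replaced by zero. By (3.2) the replacement moves the point by $O(r(x^j))$. Hence $g(v^j)\le\varepsilon_j$, where $\varepsilon_j$ is a fixed positive multiple of $r(x^j)$. Also $\delta_j:=d(v^j)=\frac12d(x^j)+O(r(x^j))$. Thus $\delta_j>0$ for large $j$, and
$$\delta_j\to0,\qquad\varepsilon_j/\delta_j^p\to0.\tag{3.3}$$

The points $v^j$ tend to $y=(\bar x+x^*)/2\in\operatorname{ri}\mathcal X$. So do their orthogonal projections $y^j$ on $x^*+\mathcal V$, which therefore lie in $\mathcal X$ for large $j$. Write $v^j=y^j+\delta_jh^j$. Then
$$\|h^j\|=1,\qquad h^j\perp\mathcal V,\qquad h^j_N=0,\qquad h^j_J\ge0.$$
We may assume that $h^j\to h$, and $h$ has the same four properties. We shall show that $y+th\in\mathcal X$ for small $t>0$, which contradicts $h\perp\mathcal V$.

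*Step 4: first order conditions.* Let $e_i$ be the $i$th unit vector. Taking $z=v^j+\sqrt{\varepsilon_j}\,e_i$ in the definition of $g(v^j)$ gives $F_i(v^j)\ge-C\sqrt{\varepsilon_j}$. For $i\in B$ and large $j$ we may also take $z=v^j-\sqrt{\varepsilon_j}\,e_i$, which gives $F_i(v^j)\le C\sqrt{\varepsilon_j}$.

For $i\in B\cup J$ we have $F_i(y^j)=0$, so $F_i(v^j)/\delta_j\to(F'(y)h)_i$. Since $p\ge2$, (3.3) implies $\sqrt{\varepsilon_j}=o(\delta_j)$. Therefore
$$(F'(y)h)_B=0,\qquad(F'(y)h)_J\ge0.\tag{3.4}$$

*Step 5: $F$ is affine in the direction $h$.* Choose $t_0>0$ with $y_i\ge4t_0$ for all $i\in B$. For large $j$ and $0<t<2t_0$, the point $y^j+th^j$ is nonnegative, and its components in $B$ are at least $t_0$. Its components in $J$ equal $th^j_i$. Hence
$$\|h^j\|_{y^j+th^j}\le\frac{\sqrt m}t+\frac1{t_0}.$$
Put $a_j(t)=q_{y^j+th^j}(h^j)$. By (2.3),
$$a_j(t)\ge\exp(-\kappa)\,(t/t_0)^{\kappa\sqrt m}\,a_j(t_0),\qquad0<t\le t_0.$$
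Now take $z=y^j+\frac12\delta_jh^j$ in the definition of $g(v^j)$. Since $F(y^j)^Th^j=0$,
$$\varepsilon_j\ge\frac{\delta_j}2F(z)^Th^j=\frac{\delta_j}2\int_0^{\delta_j/2}a_j(t)\,dt\ge C^{-1}\delta_j^p\,a_j(t_0).$$
By (3.3), $a_j(t_0)\to0$, that is, $q_{y+t_0h}(h)=0$. Lemma 2.2 now gives
$$F(y+th)=F(y)+tF'(y)h\quad(0\le t\le2t_0),\qquad h^TF'(y)h=0.$$

By (3.4) and $F_N(y)>0$, the vector $F(y+th)$ is nonnegative for small $t>0$. Furthermore
$$(y+th)^TF(y+th)=y^TF(y)+t\,y^TF'(y)h+t\,h^TF(y)+t^2h^TF'(y)h,$$
and all four terms vanish. Hence $y+th\in\mathcal X$, the required contradiction. □

The proof determines the exponent but gives no estimate of $C$. If the left side of (2.2) is measured in the 1-norm, as in Andersen and Ye [1], then (2.3) holds with $\max_{x_i>0}|h_i|/x_i$ in place of $\|h\|_x$. The same proof then gives $p=2+\kappa$.

Differentiability at the boundary cannot be dropped. For $0<a<1$, the monotone operator $(x_1^a+1-x_2,\ x_1)$ satisfies (2.6) in the open orthant with $\kappa=1-a$, and its solution set is $\{0\}\times[0,1]$. The feasible point $(t,1+t^a)$ has gap $O(t)$ and distance at least $t^a$ from this set.

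## 4 Convergence of the potential reduction iterates

Assume now that $\Omega^\circ=\{x>0:F(x)>0\}$ is nonempty. Algorithm 3.3 of [18] starts in $\Omega^\circ$. At a point $x$, with $s=F(x)$ and $\mu=x^Ts/\rho$, it solves
$$(XF'(x)+S)\Delta x=\theta(\mu e-Xs),\qquad\theta=\frac{\beta\min_i\sqrt{x_is_i}}{\|(XS)^{-1/2}(\mu e-Xs)\|},\tag{4.1}$$
and moves to $x+\Delta x$. We call $\rho,\beta$ admissible if they satisfy conditions (3.4) of [18]. In particular $n+\sqrt n\le\rho\le2n$ and $0<\beta\le1/2$.

Let $s^k=F(x^k)$ and $\epsilon_k=(x^k)^Ts^k$. Potra and Ye prove (Theorems 2.2 and 3.2 and inequalities (2.9), (2.24), (4.4) of [18]) that for admissible parameters $x^k\in\Omega^\circ$, and that there are $\gamma,\xi>0$ with
$$\epsilon_k\le C\exp\Big(-\frac{\gamma k}{\rho-n}\Big),\qquad x_i^ks_i^k\ge\xi\epsilon_k,\tag{4.2}$$
$$|x_i^{k+1}-x_i^k|\le\tfrac12x_i^k,\qquad|s_i^{k+1}-s_i^k|\le\tfrac12s_i^k.\tag{4.3}$$
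By an inequality of [10], quoted as (2.17) in [18], the denominator in (4.1) is at least $\frac{\sqrt3}2\mu/\min_i\sqrt{x_is_i}$. By (4.2) it is at most $\sqrt{n\epsilon_k/\xi}$. Consequently
$$\frac{\beta\xi}{\sqrt n}\le\theta_k\le\frac{\rho\,\min_ix_i^ks_i^k}{\sqrt3\,\epsilon_k}.\tag{4.4}$$
The iterates are bounded because $D(x^k,x^0)\ge0$, and their limit points are solutions.

Let $I=B\cup N$, and separate the large and the small variables by defining
$$u(x)=(x_B,F_N(x))\in\mathbb R^I,\qquad v(x)=(F_B(x),x_N)\in\mathbb R^I.$$
For $y\in\mathcal X$ we have
$$u(y)^Tv(x)=x^TF(x)-D(x,y).\tag{4.5}$$
Taking $y\in\operatorname{ri}\mathcal X$ shows that $v(x^k)=O(\epsilon_k)$. By (4.2), the components of $u(x^k)$ are then bounded away from zero. In particular all limit points lie in $\operatorname{ri}\mathcal X$.

The next corollary extends the identification result in Theorem 4.2 of [18] to scaled Lipschitz problems without strict complementarity. The idea of identifying indices through an error bound is due to Facchinei, Fischer and Kanzow [5].

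**Corollary 4.1** *For admissible parameters, $\operatorname{dist}(x^k,\mathcal X)\le C\epsilon_k^{1/p}$, so this distance tends to zero R-linearly. If $0<\omega<1/(2+\kappa\sqrt n)$, then for all large $k$,*
$$B=\{i:x_i^k>\epsilon_k^\omega\},\qquad N=\{i:s_i^k>\epsilon_k^\omega\}.$$

**Proof.** The first statement follows from Theorem 3.1 and (4.2). It implies that $x_i^k$ for $i\notin B$, and $s_i^k$ for $i\notin N$, are $O(\epsilon_k^{1/p})=o(\epsilon_k^\omega)$. The other components are bounded away from zero. □

The analytic center of $\mathcal X$ is the unique maximizer of $\prod_{i\in I}u_i(y)$ over $y\in\mathcal X$.

**Theorem 4.2** *Suppose that $m=0$ or that $F$ is affine. Then for every $x^0\in\Omega^\circ$ and all admissible $\rho,\beta$, the sequence $\{x^k\}$ converges to the analytic center of $\mathcal X$.*

**Proof.** If $I=\emptyset$ then $\mathcal X=\{0\}$, so assume $I\ne\emptyset$. Let $y^k$ be the solution nearest to $x^k$. It lies in $\operatorname{ri}\mathcal X$ for large $k$. Put
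$$R^k=F(x^k)-F(y^k)-F'(y^k)(x^k-y^k).$$
If $F$ is affine, $R^k=0$. If $m=0$, Theorem 3.1 gives $R^k=o(\|x^k-y^k\|)=o(\epsilon_k)$.

Let $y=y^k+h\in\mathcal X$. Theorem 2.3, applied at $y^k$, gives $F(y)=F(y^k)+F'(y^k)h$ and $q_{y^k}(h)=0$. As $q_{y^k}$ is positive semidefinite, $q_{y^k}(x^k-y)=q_{y^k}(x^k-y^k)$. It follows that $D(x^k,y)=D(x^k,y^k)-h^TR^k$. By (4.5),
$$(u(y)-u(y'))^Tv(x^k)=o(\epsilon_k)\qquad\text{uniformly in }y,y'\in\mathcal X.\tag{4.6}$$

For $i\in I$ let $w_i^k=x_i^ks_i^k/\epsilon_k\in[\xi,1]$. Let $a_i^k$ and $b_i^k$ be the relative changes of $u_i$ and $v_i$ in step $k$. They lie in $[-\frac12,\frac12]$ by (4.3). Apply (4.6) at steps $k$ and $k+1$ to the pair $y^{k+1},y^k$, and use $u(x^k)-u(y^k)\to0$. We get
$$\sum_Iw_i^ka_i^k\to0,\qquad\sum_Iw_i^ka_i^kb_i^k\to0.\tag{4.7}$$

The Newton error $X^k(s^{k+1}-s^k-F'(x^k)\Delta x)$ vanishes if $F$ is affine. If $m=0$, then (2.4) bounds its norm by
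$$\kappa D(x^k,x^{k+1})=\kappa\epsilon_k\sum_Iw_i^ka_i^kb_i^k=o(\epsilon_k).$$
In both cases (4.1) yields
$$a_i^k+b_i^k=\frac{\theta_k}{\rho w_i^k}-\theta_k+o(1),\qquad i\in I.\tag{4.8}$$

The function $\Phi(w)=\sum_I\log(e^Tw/w_i)$ is invariant under scaling, and is minimal exactly when all $w_i$ are equal. Choose a subsequence along which $\Phi(w^{k+1})$ tends to the upper limit of the whole sequence, and $(w^k,a^k,b^k,\theta_k)$ tends to some $(w,a,b,\theta)$. Define
$$\lambda=\frac{\sum_Iw_i(1+b_i)}{\sum_Iw_i}\ge\frac12,\qquad c_i=1+b_i-\lambda.$$
By (4.7) and the definition of $\lambda$,
$$\sum w_ia_i=\sum w_ic_i=\sum w_ia_ic_i=0.$$
By (4.8), $a_i+c_i-\theta/(\rho w_i)$ does not depend on $i$. Multiplying it by $w_ia_i$, or by $w_ic_i$, and summing gives
$$\frac\theta\rho\sum a_i=\sum w_ia_i^2,\qquad\frac\theta\rho\sum c_i=\sum w_ic_i^2.$$
By (4.4), $w_i\ge\sqrt3\,\theta/\rho>0$. Hence $\sum a_i\ge\sqrt3\|a\|^2$ and $\sum c_i\ge\sqrt3\|c\|^2$.

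If $0<\tau\le\min(1,1+t)$, then $\log(1+t)\ge t-t^2/(2\tau)$. Using this with $\tau=1/2$ and $\tau=1/(2\lambda)$, we find along the subsequence
$$\begin{aligned}\lim\,(\Phi(w^k)-\Phi(w^{k+1}))&=\sum\log(1+a_i)+\sum\log(1+c_i/\lambda)\\&\ge(\sqrt3-1)\big(\|a\|^2+\|c\|^2/\lambda\big).\end{aligned}$$
The left side is nonpositive by the choice of subsequence. Thus $a=c=0$, all $w_i$ are equal, and the upper limit of $\Phi(w^k)$ is the minimum of $\Phi$. Therefore $w_i^k/e^Tw^k\to1/|I|$ along the whole sequence.

We finish with the standard argument for central paths (cf. [14]). Let $\bar y$ be a limit point and let $y\in\mathcal X$. By (4.6), $u(y)^Tv(x^k)/u(x^k)^Tv(x^k)\to1$, so
$$\frac1{|I|}\sum_I\frac{u_i(y)}{u_i(\bar y)}=1.$$
The arithmetic–geometric mean inequality gives $\prod u_i(y)\le\prod u_i(\bar y)$. Hence $\bar y$ is the analytic center. □

## 5 Sharpness of the exponent and nonconvergent iterates

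One family of examples limits both Theorem 3.1 and Theorem 4.2.

**Theorem 5.1** *Let $m\ge1$, $2\le\kappa_0<\kappa$ and $b=\kappa_0\sqrt m$. There is an operator $F$ on $\mathbb R^{m+2}$, of class $C^j$ for every integer $j<b+1$, that satisfies the assumptions of Section 2 with constant $\kappa$ and has $|J|=m$. There is also a point $x^0\in\Omega^\circ$ such that, for all admissible $\rho,\beta$, the iterates starting at $x^0$ satisfy*
$$\operatorname{dist}(x^k,\mathcal X)\ge C^{-1}\epsilon_k^{1/(2+\kappa_0\sqrt m)}\tag{5.1}$$
*and do not converge.*

**Proof.** For $t>0$ define
$$f(t)=\Big(\frac t{1+t}\Big)^b,\qquad\varphi(t)=\int_0^tf,\qquad\chi(t)=2+\sin\log\log(3+1/t),\qquad\Gamma(t)=t^2f(t)\chi(t),$$
and let $\varphi(0)=\Gamma(0)=0$. Each $t^j\chi^{(j)}(t)$ is bounded, and $t\chi'(t)\to0$ as $t\to0$.

Write $x=(x_1,x_2,z)$ with $z\in\mathbb R^m$. Let $t=\|z\|$ and $\bar e=e/\sqrt m\in\mathbb R^m$, and let $P$ be the orthogonal projection on $\bar e^\perp$. For positive parameters $\Lambda$ and $\tau$ put
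$$F(x)=\Big(x_2-\frac{\tau\Gamma(t)}{1+x_1},\ \ 2-x_1,\ \ G(z)\Big),\qquad G(z)=\Lambda Pz+\varphi(t)\bar e.$$
For $x_1<0$ we replace $1/(1+x_1)$ by any smooth extension. Near $z=0$ the $j$th derivatives of $\varphi(\|z\|)$ and $\Gamma(\|z\|)$ are $O(t^{b+1-j})$. This gives the stated smoothness, and in particular $F\in C^2$.

*Step 1: the operator $G$.* Let $z>0$, $\nu=z/t$ and $\zeta\in\mathbb R^m$. We have $tf'/f=b/(1+t)$, $\|Z\bar e\|=t/\sqrt m$ and $f\le1$. Therefore
$$\|ZG''(z)[\zeta,\zeta]\|=\frac f{\sqrt m}\Big[\Big(\frac b{1+t}-1\Big)(\nu^T\zeta)^2+\|\zeta\|^2\Big]\le fQ_\nu(\zeta),$$
$$\zeta^TG'(z)\zeta\ge f\,\big[\Lambda\|P\zeta\|^2+(\bar e^T\zeta)(\nu^T\zeta)\big],$$
where $Q_\nu(\zeta)=m^{-1/2}[(b-1)(\nu^T\zeta)^2+\|\zeta\|^2]$.

For a unit vector $\nu\ge0$, the number $c=\nu^T\bar e$ lies in $[m^{-1/2},1]$. The ratio
$$Q_\nu(\bar e)/c=m^{-1/2}\,[(b-1)c+1/c]$$
is convex in $c$. Its values at the endpoints are $\kappa_0$ and $1+(b-1)/m$, and
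$$\kappa_0-1-(b-1)/m=(1-m^{-1/2})(\kappa_0-1-m^{-1/2})\ge0.$$

Fix $\kappa_1\in(\kappa_0,\kappa)$. The quadratic form $\kappa_1(\bar e^T\zeta)(\nu^T\zeta)-Q_\nu(\zeta)$ has bounded coefficients and is at least $(\kappa_1-\kappa_0)/\sqrt m$ at $\zeta=\bar e$. For large $\Lambda$, adding $\kappa_1\Lambda\|P\zeta\|^2$ therefore makes it positive semidefinite for all such $\nu$. With this $\Lambda$,
$$\|ZG''(z)[\zeta,\zeta]\|\le\kappa_1\zeta^TG'(z)\zeta,\qquad f\|\zeta\|^2\le C\,\zeta^TG'(z)\zeta.\tag{5.2}$$

*Step 2: the operator $F$.* As a function of $z$, $\Gamma$ satisfies $\Gamma\ge t^2f$, $\|\nabla\Gamma\|\le Ctf$ and $\|\nabla^2\Gamma\|\le Cf$. For $x>0$ and $h=(h_1,h_2,\zeta)$ put
$$\eta=\frac{\sqrt{\tau\Gamma}\,h_1}{1+x_1},\qquad E=\eta^2+\zeta^TG'(z)\zeta,\qquad T=\frac{\tau h_1\nabla\Gamma^T\zeta}{1+x_1}.$$
By (5.2), $|T|\le C\sqrt\tau E$ and $|\zeta^T\nabla^2\Gamma\zeta|\le CE$, with $C$ independent of $x$, $h$ and $\tau$. Direct differentiation gives
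$$q_x(h)=E-T,\qquad(1+x_1)F_1''(x)[h,h]=-2\eta^2+2T-\tau\zeta^T\nabla^2\Gamma\zeta.$$
Since $\kappa_1>2$, we obtain for $\tau\le1$
$$q_x(h)\ge(1-C\sqrt\tau)E,\qquad\|XF''(x)[h,h]\|\le(\kappa_1+C\sqrt\tau)E.$$
For small $\tau$, then, $F$ is monotone on the orthant and satisfies (2.6), and hence (2.3).

If $\|X^{-1}h\|\le\alpha<1$ and $0\le\sigma\le1$, then $x+\sigma h\ge(1-\sigma\alpha)x$. So (2.3) gives $q_{x+\sigma h}(h)\le(1-\alpha)^{-\kappa}q_x(h)$. Taylor's formula and (2.6) now give (2.2) with
$$\psi(\alpha)=\tfrac\kappa2(1-\alpha)^{-\kappa-1}.$$

*Step 3: the solution set.* We have $z^TG(z)>0$ for nonzero $z\ge0$, so every solution has $z=0$. Then $x^TF(x)=2x_2$. Hence $\mathcal X=\{(x_1,0,0):0\le x_1\le2\}$, with $B=\{1\}$, $N=\{2\}$ and $|J|=m$.

*Step 4: the iterates.* Start from $x^0=(1,x_2^0,\bar e)$ with $x_2^0>\tau\Gamma(1)/2$, a point of $\Omega^\circ$. If $z=t\bar e$, the last $m$ equations of (4.1) have the unique solution
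$$\Delta z=\Delta t\,\bar e,\qquad\Delta t=\theta\,\frac{m\mu-t\varphi}{tf+\varphi}.\tag{5.3}$$
Thus $z^k=t_k\bar e$ for all $k$, and $t_k\to0$. By (4.2),
$$t_k^{b+2}\ge t_k\varphi(t_k)\ge m\xi\epsilon_k.$$
Since $\operatorname{dist}(x^k,\mathcal X)\ge t_k$, this proves (5.1).

Divide the first equation of (4.1) by $x_1$ and the second by $s_2=2-x_1$, and subtract. The result is
$$\Big(\frac{\tau\Gamma}{(1+x_1)^2}+\frac{s_1}{x_1}+\frac{x_2}{s_2}\Big)\Delta x_1=\theta\mu\Big(\frac1{x_1}-\frac1{2-x_1}\Big)+\frac{\tau(\theta\Gamma+\Gamma'\Delta t)}{1+x_1}.\tag{5.4}$$
Along the iterates $x_1$ and $s_2$ are bounded away from zero, while $s_1$, $x_2$, $t\varphi$ and $\Gamma$ are $O(\mu)$. So the coefficient of $\Delta x_1$ is $O(\mu)$.

As $t\to0$, both $\Gamma/(t\varphi)$ and $\Gamma'/(tf+\varphi)$ equal $(b+1)\chi(t)+o(1)$. By (5.3),
$$\theta\Gamma+\Gamma'\Delta t=\theta\mu\,[m(b+1)\chi(t)+o(1)].$$
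Dividing (5.4) by $\theta\mu$ and using the lower bound in (4.4), we get
$$\frac1{x_1^k}-\frac1{2-x_1^k}+\frac{\tau m(b+1)\chi(t_k)}{1+x_1^k}=O(|x_1^{k+1}-x_1^k|)+o(1).$$
If $x_1^k$ converged, its limit would lie in $(0,2)$, and $\chi(t_k)$ would converge too. But $t_{k+1}/t_k\in[\frac12,\frac32]$ by (4.3), so $\log\log(3+1/t_k)$ tends to infinity with increments tending to zero. Every point of $[1,3]$ is therefore a limit point of $\chi(t_k)$. Hence $\{x^k\}$ does not converge. □

Since $\kappa_0$ may be arbitrarily close to $\kappa$, no exponent larger than $1/(2+\kappa\sqrt m)$ is valid in (3.1) for all problems with given $\kappa>2$ and $m\ge1$. The examples can have any prescribed finite order of smoothness, at the price of a larger $\kappa\sqrt m$. We do not know whether the iterates always converge when $F$ is infinitely differentiable and satisfies (2.2).
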